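# A Short Proof of a Second-Order Sufficient Condition for Parameter Identification in the Main Part of an Elliptic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion coefficient with positive pointwise bounds is identified by least squares with an $H^s$ Tichonov term. For a bounded Lipschitz domain in $\mathbb R^N$ and bounded data, Aßmann and Rösch proved that the first-order condition and coercivity of the second derivative imply quadratic growth in an $L^\infty$-neighborhood, provided that $s\ge N/\bar q$. Here $\bar q$ is the exponent in Gröger's gradient estimate. We obtain this theorem from one algebraic identity, two energy estimates and the inequalities of Hölder and Sobolev. Continuity of the second derivative is not needed. In the same setting, the argument also yields the theorem for $s\ge1$ in every dimension, and growth in an $L^2$-neighborhood if $s\ge N/\bar q$.

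**Keywords.** Parameter identification, Tichonov regularization, control in the coefficients, sufficient optimality conditions, quadratic growth

**Mathematics Subject Classification (2020).** 49K20, 35R30, 49N45

## 1. Introduction

This note is concerned with the identification problem

$$
\left.
\begin{aligned}
&\text{minimize}&& J(y,a)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|a\|_{H^s(\Omega)}^2\\
&\text{subject to}&& -\nabla\cdot(a\nabla y)=g\ \text{ in }\Omega,\qquad y\in H_0^1(\Omega),\\
&&& a_{\min}\le a\le a_{\max}\ \text{ a.e. in }\Omega,\qquad a\in H^s(\Omega)
\end{aligned}
\right\}\tag{1}
$$

on a bounded Lipschitz domain $\Omega\subset\mathbb R^N$. The data $g,y_d\in L^2(\Omega)$ and the numbers $\alpha,s>0$ and $0<a_{\min}<a_{\max}$ are fixed. We write $A_{ad}$ for the set of admissible parameters $a$, and $f(a)=J(y(a),a)$ for the reduced objective.

Our subject is the main theorem of Aßmann and Rösch [3, Theorem 3.4 and Corollary 3.11]. Let $g$ and $y_d$ be bounded and let $s\ge N/\bar q$, where $\bar q$ is the exponent in estimate (8) below. Suppose that $\bar a\in A_{ad}$ and $\delta>0$ satisfy

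$$
f'(\bar a)(a-\bar a)\ge0,\qquad f''(\bar a)(a-\bar a)^2\ge\delta\|a-\bar a\|_{H^s(\Omega)}^2\qquad\forall a\in A_{ad}.\tag{2}
$$

The theorem asserts that

$$
f(a)\ge f(\bar a)+\frac\delta4\|a-\bar a\|_{H^s(\Omega)}^2\tag{3}
$$

for all $a\in A_{ad}$ sufficiently close to $\bar a$ in $L^\infty(\Omega)$.

The only earlier proof known to us is the original one, which follows the general scheme described in [10]. After two differentiability lemmas, Taylor's theorem reduces the claim to a Lipschitz estimate for $f''$. That estimate is split into six terms, and five more lemmas control the dependence of the state, the adjoint state and the linearized states on the parameter.

We avoid comparing second derivatives at different points. Since the objective is quadratic and the state equation is bilinear, the error of the second-order expansion at $\bar a$ can be written down exactly, and two energy estimates bound it. Higher integrability is then needed only for two fixed functions, the gradients of the state and of the adjoint state at $\bar a$.

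Several ideas used here come from earlier work. The closest source for the method is Aronna, Bonnans and Kröner [2, Proposition 3.1 and Corollary 3.2]. They expand a quadratic cost exactly by means of the adjoint state and then replace the increment of the state by its linearization. Their setting is an evolution equation in which a scalar control multiplies a bounded operator. Lemma 3.1 adapts this computation to a control in the main part. The gradient estimate is due to Meyers [9] and Gröger [8]. Its combination with Hölder's inequality to handle perturbed coefficients appears in [3] and in Bonito, DeVore and Nochetto [4]. Alalabi, Bociu and Manns [1] use the same combination to prove first- and second-order differentiability in Lebesgue norms with finite exponent, for a problem with total variation regularization. For other classes of control problems, Casas and Tröltzsch [5] showed that $L^\infty$-neighborhoods can be replaced by $L^2$-neighborhoods.

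Section 2 collects notation and standard estimates. The complete proof of the theorem is in Sections 3.1 and 3.2. The remaining subsections are supplements: Section 3.3 gives a short proof of the Lipschitz estimate [3, Theorem 3.5], and Section 3.4 contains two extensions.

## 2. The state equation

We omit $\Omega$ from the names of function spaces. The inner product and norm of $L^2$, for functions and vector fields alike, are $(\cdot,\cdot)$ and $\|\cdot\|$. The space $W^{-1,t}$ is the dual of $W_0^{1,t/(t-1)}$, and $c$ is a generic constant. We put

$$
B=\{a\in L^\infty: a_{\min}\le a\le a_{\max}\text{ a.e.}\},\qquad\text{so that }A_{ad}=B\cap H^s .
$$

For $a\in B$, the Lax–Milgram lemma defines the *state* $y$, the *adjoint state* $p$ and the *linearized state* $z_k$ in $H_0^1$ by

$$(a\nabla y,\nabla v)=(g,v),\tag{4}$$

$$(a\nabla p,\nabla v)=(y-y_d,v),\tag{5}$$

$$(a\nabla z_k,\nabla v)=-(k\nabla y,\nabla v)\tag{6}$$

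for all $v\in H_0^1$. The direction $k$ may be any function for which $k\nabla y$ is square integrable.

For $a\in B$, $u\in H_0^1$ and $V\in(L^2)^N$ we have the *energy estimate*

$$
(a\nabla u,\nabla v)=(V,\nabla v)\quad\forall v\in H_0^1\qquad\Longrightarrow\qquad\|u\|_{H^1}\le c_0\|V\|.\tag{7}
$$

It follows by taking $v=u$ and using Friedrichs' inequality. The constant depends only on $\Omega$ and $a_{\min}$, and we choose $c_0\ge1$.

The exponent in the size condition is defined by the following result of Gröger [8]. *There are $\bar q\in(2,\infty)$ and $c>0$ such that, for all $a\in B$ and $G\in W^{-1,\bar q}$, the solution $u\in H_0^1$ of $-\nabla\cdot(a\nabla u)=G$ belongs to $W_0^{1,\bar q}$ and satisfies*

$$
\|u\|_{W^{1,\bar q}}\le c\|G\|_{W^{-1,\bar q}}.\tag{8}
$$

We fix any exponent $\bar q>2$ with this property. The value $\bar q=2$, which [3] also admits, would only make the condition $s\ge N/\bar q$ more restrictive. Whenever $\bar q$ is used, we assume that

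$$
g,\,y_d\in W^{-1,\bar q}.\tag{9}
$$

This holds for bounded data, as assumed in [3], and it is automatic if $N\le2$. Under (9), applying (8) first to (4) and then to (5) gives $y,p\in W_0^{1,\bar q}$.

Finally, we recall two imbeddings, see [7, Section 1.4]. The imbedding $H^s\hookrightarrow L^2$ is compact for $s>0$. If $s\ge N/\bar q$, then $H^s\hookrightarrow L^r$ continuously, where $\frac1r=\frac12-\frac1{\bar q}$. For such $s$, Hölder's inequality gives

$$
\|kV\|\le\|k\|_{L^r}\|V\|_{L^{\bar q}}\le c\|k\|_{H^s}\|V\|_{L^{\bar q}}\qquad\forall k\in H^s,\ V\in(L^{\bar q})^N.\tag{10}
$$

## 3. Optimality conditions

### 3.1. Expansion of the objective

The derivatives in (2) are given, for $k,l\in H^s\cap L^\infty$, by the same expressions as in [3]:

$$f'(a)k=\alpha(a,k)_{H^s}-(k\nabla y,\nabla p),\tag{11}$$

$$f''(a)[k,l]=\alpha(k,l)_{H^s}+(z_k,z_l)-(k\nabla p,\nabla z_l)-(l\nabla p,\nabla z_k).\tag{12}$$

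We abbreviate $f''(a)[k,k]$ by $f''(a)k^2$. Our proofs use only these formulas, so they may be read as definitions. Remark 3.2 confirms that they are the Fréchet derivatives.

From now on, $\bar y$ and $\bar p$ are the state and the adjoint state of a parameter $\bar a\in A_{ad}$.

**Lemma 3.1.** *Let $a\in A_{ad}$ have the state $y$. Put $h=a-\bar a$, let $z$ be the linearized state at $\bar a$ in the direction $h$, and put $e=y-\bar y-z$. Then*

$$
\begin{gathered}
f(a)=f(\bar a)+f'(\bar a)h+\tfrac12f''(\bar a)h^2+R,\\
R=(z,e)+\tfrac12\|e\|^2-(h\nabla\bar p,\nabla e),
\end{gathered}\tag{13}
$$

*and*

$$
\|z\|_{H^1}\le c_0\|h\nabla\bar y\|,\qquad\|e\|_{H^1}\le c_0\|h\nabla z\|.\tag{14}
$$

*Proof.* The two state equations give $(a\nabla y-\bar a\nabla\bar y,\nabla v)=0$ for all $v\in H_0^1$. We test the equation for $\bar p$ with $y-\bar y$ and then use this relation with $v=\bar p$:

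$$
(\bar y-y_d,y-\bar y)=(\bar a\nabla y-\bar a\nabla\bar y,\nabla\bar p)=-(h\nabla y,\nabla\bar p).
$$

Expanding the two squares in $J$ and inserting $y=\bar y+z+e$, we find

$$
f(a)-f(\bar a)=\alpha(\bar a,h)_{H^s}+\tfrac\alpha2\|h\|_{H^s}^2-\big(h\nabla(\bar y+z+e),\nabla\bar p\big)+\tfrac12\|z+e\|^2 .
$$

The terms without $e$ add up to $f'(\bar a)h+\frac12f''(\bar a)h^2$, and the others add up to $R$. This proves (13).

The first bound in (14) is (7) applied to (6). For the second we write

$$
a\nabla e=(a\nabla y-\bar a\nabla\bar y)-(\bar a\nabla z+h\nabla\bar y)-h\nabla z .
$$

By (4) and (6), both brackets are orthogonal to $\nabla v$ for every $v\in H_0^1$. Hence (7) applies with $V=-h\nabla z$. □

**Remark 3.2.** The functional $f$ is smooth on the open subset $\{\operatorname{ess\,inf}a>0\}$ of $H^s\cap L^\infty$. Indeed, the operator $-\nabla\cdot(a\nabla\,\cdot\,):H_0^1\to H^{-1}$ depends linearly and continuously on $a$, and inversion of operators is smooth. Lemma 3.1 uses the constraints only through a positive lower bound for $a$ and $\bar a$. It therefore applies to all small $h\in H^s\cap L^\infty$, and (14) gives $R=O(\|h\|_{L^\infty}^3)$. By uniqueness of Taylor coefficients, (11) and the symmetric form (12) are the derivatives of $f$. In particular, the first inequality in (2) is the usual necessary condition on the convex set $A_{ad}$.

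### 3.2. Second-order sufficient optimality condition

The size of $s$ matters only for the estimate

$$
\|k\nabla\bar y\|+\|k\nabla\bar p\|\le M\|k\|_{H^s}\qquad\forall k\in H^s\cap L^\infty\tag{15}
$$

with some $M>0$. We take it as a hypothesis in the theorem and verify it directly afterwards.

**Theorem 3.3.** *Let $s>0$, and let $\bar a\in A_{ad}$ satisfy (15) and, for some $\delta>0$, the conditions (2). Then the growth condition (3) holds for all $a\in A_{ad}$ with*

$$
\|a-\bar a\|_{L^\infty}\le\varepsilon:=\frac{\delta}{4c_0^3M^2}.
$$

*Proof.* We use the notation of Lemma 3.1. By (14) and (15),

$$
\|z\|_{H^1}+\|h\nabla\bar p\|\le c_0M\|h\|_{H^s}.
$$

Dropping the term $\frac12\|e\|^2$ from $R$ gives $R\ge-(\|z\|+\|h\nabla\bar p\|)\|e\|_{H^1}$. Thus (2), (13) and (14) imply

$$
f(a)-f(\bar a)\ge\frac\delta2\|h\|_{H^s}^2-c_0^2M\|h\|_{H^s}\|h\nabla z\|.\tag{16}
$$

Since $\|h\nabla z\|\le\varepsilon\|\nabla z\|\le\varepsilon c_0M\|h\|_{H^s}$, the subtracted term is at most $\frac\delta4\|h\|_{H^s}^2$. □

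**Corollary 3.4** (the theorem of Aßmann and Rösch). *Assume (9) and $s\ge N/\bar q$. If $\bar a\in A_{ad}$ satisfies (2) with $\delta>0$, then there is $\varepsilon>0$ such that (3) holds for all $a\in A_{ad}$ with $\|a-\bar a\|_{L^\infty}\le\varepsilon$.*

*Proof.* Inequality (10) with $V=\nabla\bar y$ and with $V=\nabla\bar p$ gives (15). □

This completes the proof of the main result, including the endpoint $s=N/\bar q$.

### 3.3. Lipschitz continuity of the second derivative

The estimate on which the original proof rests has its own interest, so we reprove it as well. The analytic ingredients are those of [3], but the resolvent identity replaces the separate difference estimates. Note that (12) makes sense for every $a\in B$. The pointwise bounds on both parameters are implicit in [3, Theorem 3.5] and are stated explicitly here.

**Theorem 3.5.** *Assume (9) and $s\ge N/\bar q$. There is a constant $L$ such that*

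$$
|f''(b)[k,l]-f''(a)[k,l]|\le L\|b-a\|_{L^\infty}\|k\|_{H^s}\|l\|_{H^s}
$$

*for all $a,b\in B$ and $k,l\in H^s\cap L^\infty$.*

*Proof.* Call a map from $B$ into a normed space *regular* if it is bounded and Lipschitz continuous with respect to the $L^\infty$-norm. A bounded bilinear product of regular maps is regular, with constants depending only on those of the product and the factors.

Put $D(k)u=\nabla\cdot(k\nabla u)$ and $T(a)=(-D(a))^{-1}$, and let $t\in\{2,\bar q\}$. The operator $D(k):W_0^{1,t}\to W^{-1,t}$ has norm at most $c\|k\|_{L^\infty}$. By the Lax–Milgram lemma and (8), the operators $T(a):W^{-1,t}\to W_0^{1,t}$ are uniformly bounded. The resolvent identity

$$
T(b)-T(a)=T(b)D(b-a)T(a)
$$

therefore shows that $T$ is regular for both values of $t$. Hence $y=Tg$ and $p=T(y-y_d)$ are regular with values in $W_0^{1,\bar q}$.

Now let $\|k\|_{H^s},\|l\|_{H^s}\le1$. By (10), the operator $D(k):W_0^{1,\bar q}\to H^{-1}$ has norm at most $c$. Thus $D(k)p\in H^{-1}$ and $z_k=TD(k)y\in H_0^1$ are regular, uniformly in $k$, and the same holds for $l$. Consequently

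$$
f''(\cdot)[k,l]=\alpha(k,l)_{H^s}+(z_k,z_l)+\langle D(k)p,z_l\rangle+\langle D(l)p,z_k\rangle
$$

is regular, uniformly in $k$ and $l$. The claim follows by homogeneity. □

### 3.4. Two extensions

The proof of Theorem 3.3 leads to two statements that are not in [3]. The first enlarges the range of $s$ whenever $\bar q<N$. It replaces Gröger's estimate by the classical Caccioppoli argument.

**Corollary 3.6.** *Let $g,y_d\in L^\infty$ and $s\ge1$. Then every $\bar a\in A_{ad}$ satisfies (15). Hence (2) with $\delta>0$ implies (3) for all admissible $a$ in an $L^\infty$-neighborhood of $\bar a$.*

*Proof.* A solution $u\in H_0^1$ of $-\nabla\cdot(\bar a\nabla u)=G$ with $G\in L^\infty$ is bounded [6, Theorem 8.16]. This applies first to $u=\bar y$ and then to $u=\bar p$. For $k\in H^1\cap L^\infty$ we may therefore test either equation with $k^2u\in H_0^1$, which gives

$$
a_{\min}\|k\nabla u\|^2\le\|u\|_{L^\infty}\Big(\|G\|_{L^\infty}\|k\|^2+2a_{\max}\|k\nabla u\|\,\|\nabla k\|\Big).
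$$

Young's inequality yields $\|k\nabla u\|\le c\|k\|_{H^1}$. Since $H^s\hookrightarrow H^1$, this proves (15). □

The second statement enlarges the neighborhood. This matters for discontinuous parameters, because a small displacement of a jump is small in $L^2$ but not in $L^\infty$.

**Corollary 3.7.** *Assume (9) and $s\ge N/\bar q$. If $\bar a\in A_{ad}$ satisfies (2) with $\delta>0$, then there is $\varepsilon>0$ such that (3) holds for all $a\in A_{ad}$ with $\|a-\bar a\|_{L^2}\le\varepsilon$.*

*Proof.* For a bounded vector field $V$, the map $k\mapsto kV$ is compact from $H^s$ to $(L^2)^N$. Bounded fields are dense in $(L^{\bar q})^N$, so by (10) the map $k\mapsto k\nabla\bar y$ is a norm limit of compact operators and hence compact. By (7), the set

$$
\{\nabla z_k:\|k\|_{H^s}\le1\},
$$

formed with the linearized states at $\bar a$, is relatively compact in $(L^2)^N$.

Given $\eta>0$, cover this set by finitely many balls of radius $\eta$ whose centers are bounded fields. Let $K_\eta$ be a common $L^\infty$-bound for the centers. With $h$ and $z$ as in Lemma 3.1 we have $|h|\le a_{\max}$, and therefore

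$$
\|h\nabla z\|\le\big(\eta\,a_{\max}+K_\eta\|h\|\big)\|h\|_{H^s}.
$$

Choose first $\eta$ and then $\varepsilon$ such that $c_0^2M(\eta\,a_{\max}+K_\eta\varepsilon)\le\delta/4$. Inequality (16) was derived without any smallness of $h$, and it now gives (3). □

## 4. Conclusion

The second-order sufficient condition of [3] follows from the identity (13) and the energy estimates (14). The size condition $s\ge N/\bar q$ serves only to make multiplication by $\nabla\bar y$ and $\nabla\bar p$ bounded from $H^s$ to $L^2$. For bounded data, the conditions (2) thus imply quadratic growth in an $L^\infty$-neighborhood if $s\ge\min\{1,N/\bar q\}$, and in an $L^2$-neighborhood if $s\ge N/\bar q$. For smaller $s$, Theorem 3.3 applies whenever (15) can be verified by other means.
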